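# A variational proof of the order $1+\sqrt2$ for subspace acceleration in eigenvalue optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the subspace method for maximizing the smallest eigenvalue of a Hermitian matrix that depends analytically on one parameter. Kressner, Lu, and Vandereycken derived an error recurrence, and from it the convergence order $1+\sqrt2$, for iterates that stay near a maximizer at which the eigenvalue is simple and has a negative second derivative. We give a short proof by inserting trial vectors into the Rayleigh quotient. The reduced eigenvalue function is never differentiated or continued analytically. In the first step of the recurrence, the two initial iterates must be ordered by their distance to the maximizer, and an example shows that the published inequality can fail otherwise. For the Crawford number no such ordering is needed.

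**Key words.** subspace acceleration, eigenvalue optimization, Crawford number, Rayleigh quotient, convergence order

**AMS subject classifications.** 65F15, 90C26, 30C80

## 1. Introduction

Subspace methods optimize an eigenvalue of a large parameter-dependent matrix by projecting the matrix onto the eigenvectors computed so far and optimizing the projection instead. Kangal, Meerbergen, Mengi, and Michiels [4] developed a general method of this kind and proved global and superlinear convergence results for it. Kangal and Mengi [5] analyzed a variant for multiple eigenvalues.

This work concerns the univariate problem

$$
\max_{\theta\in\Omega}\varphi(\theta),\qquad \varphi(\theta)=\lambda_{\min}(H(\theta)), \tag{1}
$$

where $H(\theta)\in\mathbb C^{n\times n}$ is Hermitian and real analytic on a closed interval $\Omega$ of positive length. Let $\theta_*$ be a maximizer at which the eigenvalue is simple and $\varphi''(\theta_*)<0$. The main theorem of Kressner, Lu, and Vandereycken [7, Thm. 2.3] treats iterates $\theta_0,\theta_1,\dots$ that remain sufficiently close to $\theta_*$. It states that the errors are nonincreasing from $\theta_1$ on and that, for some $R>0$, the scaled errors $e_\ell=|\theta_\ell-\theta_*|/R$ satisfy

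$$
e_{k+1}\le C(k+1)\,e_k\prod_{\ell=0}^{k-1}e_\ell^2\quad(k\ge1),\qquad C=\frac{16M}{|\varphi''(\theta_*)|R^2}, \tag{2}
$$

with $M=\max_{|z-\theta_*|=R}\|H(z)\|$. The R-order $1+\sqrt2$ is a consequence [7, Thm. 2.4].

The proof in [7], the only one we know, studies the smallest eigenvalue of the projected matrix as an analytic function. Perturbation theory for nearly Hermitian matrices extends this function to a complex disc that is independent of the subspace. Its first derivative is then estimated through Hermite interpolation, an interlacing family of Rolle points, and bounds on derivatives of order $2k+2$. A further interpolation argument establishes uniform concavity.

**Contributions.** We replace these steps by one variational estimate, Lemma 2.4. Its idea is to start from the Ritz vector at $\theta_*$ and add the projected increment of the exact eigenvector. The result is a trial vector at $\theta_{k+1}$ that controls the *difference* between the Ritz value errors at the two points. Perturbation theory is needed only for the simple eigenpair of $H$ itself.

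In section 2 we obtain the monotonicity of the errors, the order $1+\sqrt2$, and (2) with $C(k+1)$ replaced by $1$. There is one correction: for $k=1$, the points $\theta_0,\theta_1$ must be labeled so that $e_1\le e_0$. Section 2.3 shows that (2) is false in general without it. In section 3 we recover the Crawford number result [7, Thm. 3.4] for all $k\ge1$, without relabeling.

Several ingredients are known. Sirković and Kressner [9] bound Ritz value errors by exploiting the analyticity of the eigenvector. A product bound for the distance of an eigenvector from the span of its samples, like (12) below, appears in [3, proof of Thm. 3.3]. The estimates for the Ritz pair at a fixed parameter are classical; see [8, Chap. 11] and [4, Thm. 2.5]. Comparing quadratic growth with the increment of a perturbation is a standard device in optimization [1, sec. 4.4].

## 2. Univariate eigenvalue optimization

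All norms are Euclidean or spectral. For a subspace $\mathcal V\neq\{0\}$ of $\mathbb C^n$, the reduced objective function is the smallest Ritz value

$$
\varphi(\theta;\mathcal V)=\min_{0\ne x\in\mathcal V}\frac{x^HH(\theta)x}{x^Hx}.
$$

Directly from this definition,

$$
\varphi(\theta)\le\varphi(\theta;\mathcal V)\le\varphi(\theta;\mathcal U)\qquad\text{if }\mathcal U\subset\mathcal V. \tag{3}
$$

The first inequality is an equality if $\mathcal V$ contains an eigenvector $v(\theta)$ of $H(\theta)$ for $\varphi(\theta)$.

**Algorithm 1** (subspace method [4]). Choose $\theta_0\in\Omega$. For $k=0,1,\dots$:

1. Set $\mathcal V_k=\operatorname{span}\{v(\theta_0),\dots,v(\theta_k)\}$.
2. Let $\theta_{k+1}$ maximize $\varphi(\cdot\,;\mathcal V_k)$ over $\Omega$.
3. Stop if $\theta_{k+1}\in\{\theta_0,\dots,\theta_k\}$.

If the algorithm stops, then $\varphi(\theta_{k+1})=\varphi(\theta_{k+1};\mathcal V_k)\ge\max_\Omega\varphi$, so (1) is solved. All statements below refer to indices $k$ for which $\theta_{k+1}$ is computed. In particular, $\theta_0,\dots,\theta_k$ are distinct.

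### 2.1. Local convergence

We first state the error recurrence and deduce the order. The recurrence is proved in section 2.2.

**Theorem 2.1** (error recurrence). *Suppose that $\theta_*$ is a maximizer in (1), that the eigenvalue $\varphi(\theta_*)$ is simple, and that $\varphi''(\theta_*)<0$. There is $R_0>0$, independent of $k$ and $\theta_0$, with the following property. If $0<R\le R_0$ and all iterates of Algorithm 1 satisfy $e_\ell:=|\theta_\ell-\theta_*|/R<1$, then*

$$
e_{k+1}\le m_k:=\min\{e_0,\dots,e_k\}\qquad\text{and}\qquad m_k\,e_{k+1}\le\prod_{\ell=0}^k e_\ell^2 \tag{4}
$$

*for all $k\ge1$. In particular, $e_{k+1}\le e_k$ for all $k\ge1$, and*

$$
e_{k+1}\le e_k\prod_{\ell=0}^{k-1}e_\ell^2 \tag{5}
$$

*for all $k\ge2$. For $k=1$, (5) holds if $e_1\le e_0$, and otherwise it holds with $e_0$ and $e_1$ interchanged.*

The subspace can grow only finitely often. As in [7], the convergence order therefore refers to a majorant of the errors.

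**Theorem 2.2** (convergence order). *Under the assumptions of Theorem 2.1, let $q=\max\{e_0,e_1\}<1$ and $\sigma=1+\sqrt2$. Then*

$$
e_k\le q^{\sigma^{k-1}}\qquad(k\ge1).
$$

*Thus the R-order of convergence is at least $\sigma$.*

*Proof.* We have $e_1\le q$ and, by Theorem 2.1, $e_2\le q^3$. Put $p_k=e_0\cdots e_k$, so that $p_1\le q^2$ and $p_2\le q^5\le q^{2\sigma}$. For $k\ge2$, (5) gives

$$
e_{k+1}\le p_kp_{k-1},\qquad p_{k+1}\le p_k^2\,p_{k-1}. \tag{6}
$$

Since $\sigma^2=2\sigma+1$, induction yields $p_k\le q^{2\sigma^{k-1}}$. Hence $e_{k+1}\le q^{(2\sigma+2)\sigma^{k-2}}\le q^{\sigma^k}$ for $k\ge2$. ∎

*Remark 2.3* (the constants in [7]). For small $R$, the function $\varphi$ extends to $|z-\theta_*|\le R$ as an analytic eigenvalue of $H(z)$. Cauchy's estimate gives $|\varphi''(\theta_*)|\le2M/R^2$, so $C\ge8$ and (5) implies (2). Any $r<R$ can serve as the radius of the neighborhood in [7, Thm. 2.3].

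The order in [7, Thm. 2.4] is stated for any nonnegative sequence that satisfies (2), $3Ce_0^2<1$, and $2e_1\le1$. The same induction covers this formulation. With $p_k=\sqrt{3C}\,(k+1)!\,e_0\cdots e_k$, the inequality $k+2\le3(k!)^2$ gives (6) for $k\ge1$. Since $p_1\le p_0<1$, it follows that $e_{k+1}\le p_k\le p_0^{\sigma^{k-1}}$.

### 2.2. Proof of Theorem 2.1

Shift the parameter so that $\theta_*=0$. A simple eigenvalue of an analytic matrix function is locally analytic and has an analytic eigenvector [6, Chap. II]. We may therefore fix $a>0$ such that $\varphi$ and $v$ are analytic in a neighborhood of the disc $|z|\le a$, the eigenvalue $\varphi(\theta)$ is simple on $[-a,a]$, and

$$
v(0)^Hv(z)=1\qquad(|z|\le a).
$$

In particular, $\|v(0)\|=1$. We have $\varphi'(0)\theta\le0$ on $\Omega$ and $\varphi''(0)<0$. After decreasing $a$, Taylor's theorem thus provides $c>0$ with

$$
\varphi(0)-\varphi(\theta)\ge c\,\theta^2\qquad(\theta\in\Omega,\ |\theta|\le a). \tag{7}
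$$

In this subsection, the constants in $O(\cdot)$ and the meaning of "sufficiently small" depend only on $H$, $a$, and $c$. They never depend on the subspace or on $k$. We use the maximum principle and the Schwarz lemma for vector-valued functions $f$. Both follow from the scalar versions applied to $u^Hf$ with $\|u\|=1$.

**Lemma 2.4** (increment of the Ritz error). *Let $P$ be the orthogonal projector onto a subspace $\mathcal V$, let $0<\rho\le a$, and set*

$$
g(\theta)=\varphi(\theta;\mathcal V)-\varphi(\theta),\qquad w(z)=(I-P)v(z),\qquad \varepsilon=\max_{|z|\le\rho}\|w(z)\|.
$$

*If $\varepsilon$ is sufficiently small, then $g(t)-g(0)\le O(\varepsilon^2|t|/\rho)$ for all $t\in[-\rho,\rho]$.*

*Proof.* The Hermitian matrix $B(\theta)=H(\theta)-\varphi(\theta)I$ annihilates $v(\theta)$. The Rayleigh quotient of $H(\theta)$ at $v(\theta)+d$ is therefore $\varphi(\theta)+F(\theta,d)$, where

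$$
F(\theta,d)=\frac{d^HB(\theta)d}{\|v(\theta)+d\|^2}.
$$

Consequently,

$$
g(\theta)\le F(\theta,d)\qquad\text{whenever }0\neq v(\theta)+d\in\mathcal V. \tag{8}
$$

For $|\theta|\le a$ and $\|d\|\le1/2$, the denominator of $F$ is smooth and at least $1/4$, and the numerator is quadratic in $d$. On this set, with $d$ regarded as a vector in $\mathbb R^{2n}$,

$$
F=O(\|d\|^2),\qquad \partial_\theta F=O(\|d\|^2),\qquad \nabla_dF=O(\|d\|). \tag{9}
$$

We first locate the Ritz vector at $0$. Since $v(0)-w(0)\in\mathcal V$, (8) and (9) give $g(0)=O(\varepsilon^2)$. Write a unit vector of $\mathcal V$ attaining $\varphi(0;\mathcal V)$ as $\alpha v(0)+u$ with $u\perp v(0)$. Then $u^HB(0)u=g(0)$. Because $B(0)$ is positive definite on $v(0)^\perp$, we get $\|u\|=O(\varepsilon)$, and hence $|\alpha|\ge1/2$. The vector $d=u/\alpha$ satisfies

$$
v(0)+d\in\mathcal V,\qquad g(0)=F(0,d),\qquad \|d\|=O(\varepsilon). \tag{10}
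$$

Now put $\eta=w(t)-w(0)$. The Schwarz lemma on $|z|\le\rho$ gives $\|\eta\|\le2\varepsilon|t|/\rho\le2\varepsilon$. As the trial vector at $t$ we take

$$
v(t)+d-\eta=\bigl(v(0)+d\bigr)+P\bigl(v(t)-v(0)\bigr)\in\mathcal V. \tag{11}
$$

Along the segment from $(0,d)$ to $(t,d-\eta)$, the second argument has norm $O(\varepsilon)$. By (8)–(10) and the mean value theorem,

$$
g(t)-g(0)\le F(t,d-\eta)-F(0,d)=O\bigl(\varepsilon^2|t|+\varepsilon\|\eta\|\bigr)=O(\varepsilon^2|t|/\rho).\qquad ∎
$$

*Proof of Theorem 2.1.* Let $R\le a/4$, $k\ge1$, and $t=\theta_{k+1}$. Since (4) is trivial for $t=0$, assume $t\ne0$. Set

$$
s=\max\{e_{k+1},m_k\},\qquad \Pi=\prod_{\ell=0}^k\max\{s,e_\ell\}<1,
$$

and use the notation of Lemma 2.4 with $\mathcal V=\mathcal V_k$ and $\rho=Rs\ge|t|$.

The function $w$ vanishes at the distinct points $\theta_0,\dots,\theta_k$, so $w(z)/\prod_{\ell=0}^k(z-\theta_\ell)$ is analytic. On $|z|=a$ its norm is at most $L(2/a)^{k+1}$, where $L=\max_{|z|=a}\|v(z)\|$. By the maximum principle, the same bound holds inside the disc. For $|z|\le\rho$ we have $|z-\theta_\ell|\le2R\max\{s,e_\ell\}$. Therefore

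$$
\varepsilon\le L(4R/a)^{k+1}\,\Pi\le L(4R/a)^2\,\Pi. \tag{12}
$$

In particular, Lemma 2.4 applies when $R$ is sufficiently small.

By the choice of $t$, we have $\varphi(t;\mathcal V_k)\ge\varphi(0;\mathcal V_k)$. Together with (7) and the lemma, this gives

$$
c\,t^2\le\varphi(0)-\varphi(t)\le g(t)-g(0)\le O(\varepsilon^2|t|/\rho).
$$

Thus $R^2s\,e_{k+1}=\rho|t|=O(\varepsilon^2)=O(R^4\Pi^2)$. For sufficiently small $R$, we conclude that

$$
s\,e_{k+1}\le\Pi^2. \tag{13}
$$

Since $s\ge m_k$, one factor of $\Pi$ equals $s$. The other $k\ge1$ factors are less than $1$, so $\Pi<s$, and (13) forces $e_{k+1}<s$. Hence $s=m_k$ and $\Pi=e_0\cdots e_k$, which proves both parts of (4).

For $k\ge2$, the first part of (4) at the preceding step shows that $m_k=e_k$. For $k=1$, this holds once $e_0,e_1$ are ordered. If $e_k=0$, then $e_{k+1}=0$. Otherwise, dividing the second part of (4) by $e_k$ gives (5). ∎

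### 2.3. The first step

This subsection is not needed for the proofs above. It shows that the ordering of $\theta_0,\theta_1$ cannot be omitted. An ordering by distance is assumed in [7, Lemma 2.7(ii)], but the monotonicity in [7, Thm. 2.3] does not compare these two points.

*Example 2.5.* On $\Omega=[-1,1]$, define a real symmetric $3\times3$ matrix $H(\theta)$ by

$$
x^TH(\theta)x=(x_2-\theta x_1)^2+(x_3-\theta x_2)^2-(\theta^2+\theta^4)\|x\|^2,\qquad x\in\mathbb R^3.
$$

Its smallest eigenvalue $\varphi(\theta)=-\theta^2-\theta^4$ is simple, with eigenvector $v(\theta)=(1,\theta,\theta^2)^T$. Thus $\theta_*=0$ and $\varphi''(0)=-2$. Let $\theta_0\downarrow0$. The first reduced function is

$$
\varphi(\theta;\mathcal V_0)=\beta(\theta-\theta_0)^2-\theta^2-\theta^4,\qquad \beta=\frac{1+\theta_0^2}{1+\theta_0^2+\theta_0^4}=1-O(\theta_0^4),
$$

and it tends uniformly to $-\theta^4$. By (3),

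$$
0\le\varphi(\theta_{k+1};\mathcal V_k)\le\varphi(\theta_{k+1};\mathcal V_0).
$$

Hence all iterates lie in any prescribed neighborhood of $0$ once $\theta_0$ is small, and the hypotheses of [7, Thm. 2.3] hold. Stationarity at $\theta_1$ gives $2\theta_1^3=-\theta_0+O(\theta_0^4)$, so $|\theta_1|/\theta_0\to\infty$.

The space $\mathcal V_1$ is the orthogonal complement of $b=(\theta_0\theta_1,-\theta_0-\theta_1,1)^T$. Because $H(0)=I-v(0)v(0)^T$, the Ritz vector at $0$ is the projection of $v(0)$ onto $\mathcal V_1$,

$$
x=v(0)-\theta_0\theta_1\,b/\|b\|^2.
$$

Here $x\to v(0)$ and $x_2\sim\theta_0\theta_1^2$. The formula for the derivative of a simple eigenvalue gives

$$
\varphi'(0;\mathcal V_1)=\frac{x^TH'(0)x}{\|x\|^2}=-\frac{2x_2(x_1+x_3)}{\|x\|^2}\sim-2\theta_0\theta_1^2.
$$

The compression of $H(\theta)$ to $b^\perp$ depends smoothly on $(\theta,\theta_0,\theta_1)$ and has the distinct eigenvalues $0$ and $1$ at the origin. Thus $\varphi''(\theta;\mathcal V_1)$ is bounded near the origin. Since $\varphi'(\theta_2;\mathcal V_1)=0$, the mean value theorem yields $|\theta_2|\ge c'\theta_0\theta_1^2$ with a fixed $c'>0$. Consequently,

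$$
\frac{|\theta_2|}{|\theta_1|\,\theta_0^2}\ge c'\,\frac{|\theta_1|}{\theta_0}\longrightarrow\infty.
$$

So (2) cannot hold at $k=1$ with $R$ and $C$ independent of $\theta_0$.

## 3. Crawford number computation

The Crawford number of $A\in\mathbb C^{n\times n}$ is $\gamma(A)=\min_{\|x\|=1}|x^HAx|$. When it is positive, it equals the maximum in (1), taken over one period, for

$$
H(\theta)=\tfrac12\bigl(e^{-\imath\theta}A+e^{\imath\theta}A^H\bigr); \tag{14}
$$

see [2, Thm. 2.1]. We represent angles in the period centered at a maximizer $\theta_*$. As in [7, Thm. 3.4], we confine the iterates to a superlevel set of the first reduced function.

**Theorem 3.1.** *Let $\gamma(A)>0$, let $H$ be given by (14), and suppose that $\lambda_{\min}(H(\theta_*))$ is simple. There is $R>0$ such that, for every $\theta_0$ sufficiently close to $\theta_*$, all iterates satisfy $e_\ell<1$, and both $e_{k+1}\le e_k$ and (5) hold for all $k\ge1$. The conclusion of Theorem 2.2 also holds.*

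*Proof.* Rotate $A$ so that $\theta_*=0$, and write $\gamma=\gamma(A)$. For $\tau$ near $0$, the function $\zeta(\tau)=v(\tau)^HAv(\tau)/\|v(\tau)\|^2$ is smooth, and

$$
\varphi(\theta)\le\operatorname{Re}\bigl(e^{-\imath\theta}\zeta(\tau)\bigr),
$$

with equality at $\theta=\tau$. For $\tau=0$, the two sides therefore share the value $\gamma$ and the derivative $0$ at $\theta=0$. This means that $\zeta(0)=\gamma$. Hence $\varphi(\theta)\le\gamma\cos\theta$ and $\varphi''(0)\le-\gamma<0$.

As $\theta_0\to0$, the function $\varphi(\theta;\mathcal V_0)=\operatorname{Re}(e^{-\imath\theta}\zeta(\theta_0))$ tends uniformly to $\gamma\cos\theta$. By (3), $\varphi(\theta_{k+1};\mathcal V_0)\ge\gamma$ for every $k$. The iterates thus tend to $0$ uniformly in $k$, and Theorems 2.1 and 2.2 apply for any fixed $R\le R_0$.

It remains to prove (5) for $k=1$. Since $\theta_1=\operatorname{Arg}\zeta(\theta_0)=O(|\theta_0|)$, there is a fixed $\kappa\ge1$ with $e_1\le\kappa e_0$. Theorem 2.1 gives

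$$
e_2\le e_0e_1\max\{e_0,e_1\}\le\kappa\,e_1e_0^2.
$$

Replacing $R$ by $R/\sqrt\kappa$ removes the factor $\kappa$. ∎

## 4. Conclusions

For iterates that stay near a maximizer with a simple eigenvalue and a negative second derivative, the order $1+\sqrt2$ follows from the trial vector (11) and the maximum principle. The proof of (4) uses only two properties of the algorithm: the subspace contains the sampled eigenvectors, and $\varphi(\theta_{k+1};\mathcal V_k)\ge\varphi(\theta_*;\mathcal V_k)$. It therefore also applies to enlarged or restarted subspaces, provided the new iterate and at least two distinct retained sample points lie within distance less than $R$ of $\theta_*$. The minimum and the product in (4) then run over those sample points.
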